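# Convergence Rates of Entropic Plans with a Regular Optimal Map: A Threshold at Hölder Exponent 1/2

Claude

*Autonomous unpublished manuscript*

## Abstract

For infinitesimally twisted costs and compactly supported marginals of finite entropy, Malamut and Sylvestre proved that the entropic plan $\gamma_\varepsilon$ stays at Wasserstein distance at least of order $\sqrt\varepsilon$ from the optimal plan $\gamma_0$. They left open whether regularity of the optimal map gives a matching upper bound. We determine the worst-case rate.

Suppose that the cost is $\mathcal C^3$, bi-twisted and infinitesimally twisted, that the source has a positive $\mathcal C^\alpha$ density on a compact $\mathcal C^2$ domain (corners allowed), and that the optimal map is a $\mathcal C^{1,\alpha}$ diffeomorphism between the supports. Then
$$W_2(\gamma_\varepsilon,\gamma_0)=O\big(\varepsilon^{\min(1/2,\;1/4+\alpha/2)}\big).$$
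The exponent is optimal in every dimension $d\ge2$. For each $\alpha\in(0,1/2)$ we construct such marginals, for the quadratic cost on a connected non-convex domain, with $W_2(\gamma_\varepsilon,\gamma_0)=\Theta(\varepsilon^{1/4+\alpha/2})$. If only the infinitesimal twist is assumed and $d\ge2$, convergence can be arbitrarily slow, even with a smooth cost, uniform marginals and the identity as optimal map.

## 1 Introduction

Let $\mu_0,\mu_1$ be compactly supported probability measures on $\mathbb R^d$ with finite entropy. We consider the minimizer $\gamma_\varepsilon$ of
$$\inf_{\gamma\in\Pi(\mu_0,\mu_1)}\int c\,d\gamma+\varepsilon H(\gamma\mid\mu_0\otimes\mu_1),\tag{$\varepsilon$EOT}$$
and ask how fast it approaches the optimal plan $\gamma_0$ when the latter is induced by a regular map $T$.

The value of this problem is well understood. Its leading correction was found in [2, 3], and the next term in [1, 12, 14] under regularity assumptions on the Kantorovich potentials $\varphi,\psi$. Malamut and Sylvestre [10] separated the cost from the entropy. Write $E=c-\varphi\oplus\psi$ for the duality gap. For $\mathcal C^2$ infinitesimally twisted costs they proved [10, Theorems 4.8 and 4.11] that
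$$\int E\,d\gamma_\varepsilon=\Theta(\varepsilon)\qquad\text{and}\qquad W_2(\gamma_\varepsilon,\gamma_0)\ge\sqrt\varepsilon/C.\tag{1.1}$$
For the quadratic cost with a globally Lipschitz Brenier map, they obtained the reverse bound from the inequality
$$|y-Tx|^2\le C\,E(x,y)\tag{1.2}$$
of [6, 9]. Their paper ends with the problem of turning regularity of $T$ into an upper bound for general costs.

Two partial answers follow from the literature on stability.

- Gallouët, Mérigot and Thibert [5] give a criterion for (1.2) under the Ma–Trudinger–Wang condition and $c$-convexity of the domains. With (1.1), this yields the rate $\sqrt\varepsilon$.
- For the quadratic cost and a bounded source density, the coercivity theorem of Ford [4, Theorem 4.2], which follows related work of Mérigot, yields $O(\varepsilon^{1/4})$. Its exponent is sharp among all nearly optimal plans, but that does not decide the rate of the particular plan $\gamma_\varepsilon$.

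We show that every exponent in $(1/4,1/2]$ occurs for $\gamma_\varepsilon$, and that the Hölder regularity of the data determines the worst case.

### 1.1 Main results

The assumptions $(\mathbf A_\alpha)$ are stated in Section 1.2. They contain no convexity or curvature condition. The upper bound is proved in Section 2.

**Theorem (Theorem 2.8).** *Let $\alpha\in(0,1)$ and assume $(\mathbf A_\alpha)$: the cost is $\mathcal C^3$, bi-twisted and infinitesimally twisted, $\mu_0$ has a positive $\mathcal C^\alpha$ density on a regular domain, and $T$ is a $\mathcal C^{1,\alpha}$ diffeomorphism between the supports. Then*
$$W_2(\gamma_\varepsilon,\gamma_0)=O(\varepsilon^{1/4+\alpha/2})\ \text{ if }\alpha<\tfrac12,\qquad W_2(\gamma_\varepsilon,\gamma_0)=\Theta(\sqrt\varepsilon)\ \text{ if }\alpha\ge\tfrac12.$$

Our main result, proved in Section 3, is that the first bound is attained. It is attained by fixed marginals, for all small $\varepsilon$, and already for the quadratic cost.

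**Theorem (Theorem 3.5).** *Let $d\ge2$, $\alpha\in(0,1/2)$ and $c(x,y)=\frac12|x-y|^2$. There are marginals satisfying $(\mathbf A_\alpha)$, with the same connected support, such that*
$$W_2(\gamma_\varepsilon,\gamma_0)=\Theta(\varepsilon^{1/4+\alpha/2}).$$

So a map that is Lipschitz on the support of $\mu_0$ does not give the rate $\sqrt\varepsilon$. The Lipschitz hypothesis of [10, Theorem 3.9] cannot be weakened from $\mathbb R^d$ to the support. Under the Lipschitz assumption $(\mathbf A_0)$ we prove the rate $O(\varepsilon^{1/4})$ in Proposition 2.2, and letting $\alpha\to0$ shows that this exponent cannot be raised when $d\ge2$.

Section 4 shows that the infinitesimal twist alone gives no rate.

**Proposition (Proposition 4.1).** *For $d\ge2$, the distance $W_2(\gamma_\varepsilon,\gamma_0)$ can decay arbitrarily slowly for a smooth infinitesimally twisted cost, with uniform marginals and the identity as unique optimal map.*

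Here is the heuristic behind the threshold. At scale $\lambda=\sqrt\varepsilon$, the density oscillates by $\lambda^\alpha$ and the map deviates from an affine one by $\lambda^{1+\alpha}$. The entropic plan averages out finer oscillations. If the two oscillations are correlated, this produces a drift of order $\lambda^{1+2\alpha}$. In a tube whose two ends face each other, the drift can push that much mass across the gap. This dominates $\varepsilon$ exactly when $\alpha<1/2$. The exponent $1/2$, and the use of lacunary series to show that it is critical, are familiar from Young's theory of integration [16].

### 1.2 Definitions and assumptions

The supports $X$ of $\mu_0$ and $Y$ of $\mu_1$ are compact subsets of an open set $\Omega\subset\mathbb R^d$. A cost on $\Omega^2$ is *infinitesimally twisted* if $\nabla^2_{xy}c$ is everywhere invertible. It is *bi-twisted* if all the maps $y\mapsto\nabla_xc(x,y)$ and $x\mapsto\nabla_yc(x,y)$ are injective.

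We call $X$ a *regular domain* if it is locally the image of some $[0,1)^k\times(-1,1)^{d-k}$ under a $\mathcal C^2$ diffeomorphism defined on $(-1,1)^d$. Write $\delta(x)=\operatorname{dist}(x,\partial X)$ and $\mathbb B_r(x)$ for balls. We use these standard properties of regular domains:

- For small $r$, we have $|\{\delta\le r\}|\le Cr$, and $|X\cap\mathbb B_r(x)|\ge r^d/C$ for $x\in X$.
- The segment between $x,x'\in X$ stays within distance $C|x-x'|^2$ of $X$.
- Functions in $\mathcal C^{2,\alpha}(X)$ have compactly supported $\mathcal C^{2,\alpha}$ extensions.

In both of the following hypotheses, $c\in\mathcal C^3(\Omega^2)$ is bi-twisted and infinitesimally twisted, $X$ is a regular domain, and $\mu_0=\rho\,dx$. The optimal plan is then unique and induced by a map $T$ [15, Chapter 10].

- $(\mathbf A_0)$ The density $\rho$ is bounded, $\mu_1$ has finite entropy, and $T$ is Lipschitz on $X$.
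- $(\mathbf A_\alpha)$, $0<\alpha<1$. The density $\rho\in\mathcal C^\alpha(X)$ is positive, and $T$ is the restriction of a $\mathcal C^{1,\alpha}$ diffeomorphism between neighbourhoods of $X$ and $Y$.

We fix $c$-conjugate Kantorovich potentials on $X$ and $Y$. They are Lipschitz, and $E\ge0$ vanishes on the graph of $T$.

The density of $\gamma_\varepsilon$ with respect to $\mu_0\otimes\mu_1$ is $\exp((\varphi_\varepsilon\oplus\psi_\varepsilon-c)/\varepsilon)$, where $\varphi_\varepsilon,\psi_\varepsilon$ are continuous and satisfy the marginal equations at every point [13]. Multiplying both marginals by a constant multiplies $\gamma_\varepsilon$, $\gamma_0$ and $W_2^2$ by that constant, so we do not normalize the total mass.

Throughout, $\varepsilon$ is small and $\lambda=\sqrt\varepsilon$. For a pair $(x,x')$ we put
$$z=x'-x,\qquad\langle z\rangle=1+|z|/\lambda,\qquad F^*(x,x')=F(x',x).$$
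The set of near pairs is $N=\{(x,x')\in X^2:|z|\le\lambda\ln(1/\lambda)\}$, and $N^c=X^2\setminus N$. A quantity is *negligible* if it is $O(\lambda^n)$ for every $n$. The constants $C$, and the required smallness of $\varepsilon$, may depend on all the data.

## 2 Upper bounds for twisted costs

The gap $E$ may vanish far from the graph of $T$, but only at boundary points. Sending a mass $m$ far from the graph therefore costs at least $m^2/C$. Comparing with (1.1) gives $m\le C\sqrt\varepsilon$.

To do better, we compare $\gamma_\varepsilon$ with an approximate solution. The usual Gaussian approximation has relative error $a\simeq\varepsilon^{\alpha/2}$. We correct it so that its marginal defect is the divergence of a flow of relative size $a^2$. This gives $m^2\le C\varepsilon a^4$.

### 2.1 Lower bounds on the duality gap

**Lemma 2.1.** *Under $(\mathbf A_0)$, we have $E(x,y)\ge\delta(x)|y-Tx|^2/C$ on $X\times Y$.*

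*Proof.* The function $E(\cdot,Tx)$ is minimal at $x$. Hence
$$\nabla\varphi(x)=\nabla_xc(x,Tx)\tag{2.1}$$
almost everywhere, and then throughout the interior of $X$, since the right side is continuous. So $p=\nabla_xE(x,y)=\nabla_xc(x,y)-\nabla_xc(x,Tx)$ is Lipschitz in $x$. The twist conditions and compactness give $|p|\ge|y-Tx|/C$. For a small fixed $c_0>0$,
$$0\le E(x-c_0\delta(x)p,\,y)\le E(x,y)-\tfrac12c_0\delta(x)|p|^2.\qquad\square$$

**Proposition 2.2.** *Under $(\mathbf A_0)$, $W_2(\gamma_\varepsilon,\gamma_0)=O(\varepsilon^{1/4})$.*

*Proof.* The map $(x,y)\mapsto(x,Tx)$ sends $\gamma_\varepsilon$ to $\gamma_0$. By Lemma 2.1 and (1.1),
$$W_2^2(\gamma_\varepsilon,\gamma_0)\le\int|y-Tx|^2d\gamma_\varepsilon\le C\mu_0(\delta\le\lambda)+\frac C\lambda\int E\,d\gamma_\varepsilon\le C\lambda.\qquad\square$$

From now on we assume $(\mathbf A_\alpha)$ with $0<\alpha\le1/2$. As in [1, 14], we write $y=Tx'$. Let $\pi$ be the Lebesgue density of $\gamma_\varepsilon$ in the variables $(x,x')$. Both its marginals equal $\rho$. Set
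$$B(x,x')=E(x,Tx'),\qquad M_\varepsilon=\iint|z|^2\pi.$$
Since $T$ is bi-Lipschitz, the point $(x,Tx')$ is at distance at least $|z|/C$ from the graph of $T$. Together with the coupling used above, this gives
$$M_\varepsilon/C\le W_2^2(\gamma_\varepsilon,\gamma_0)\le CM_\varepsilon.\tag{2.2}$$

By (2.1), $f=-\varphi$ belongs to $\mathcal C^{2,\alpha}(X)$. We extend it to $\mathbb R^d$ with compact support. The matrix
$$A(x)=\nabla^2f(x)+\nabla^2_{xx}c(x,Tx)=-\nabla^2_{xy}c(x,Tx)\,DT(x)$$
is invertible, and at interior points it is the Hessian of $E(\cdot,Tx)$ at a minimum. So it is uniformly positive definite on $X$. Expanding $c(\cdot,Tx')$ at $x'$ gives
$$B(x,x')=f(x)-f(x')+\nabla f(x')\cdot z+\tfrac12\nabla^2_{xx}c(x',Tx')z\cdot z+O(|z|^3).\tag{2.3}$$

Section 3 needs some uniformity in the constants. Fix $\theta\in(0,1]$ and $\Lambda\ge1$ such that:

- $\rho$, $1/\rho$, $|A|$, $|A^{-1}|$ and $|X|$ are at most $\Lambda$;
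- $|X\cap\mathbb B_r(x)|\ge r^d/\Lambda$ for $x\in X$ and small $r$;
- $\rho$ and $\nabla^2f$ have modulus of continuity $\Lambda\theta r^\alpha+Cr$.

**Constants written $K$, or implied by $O_K$, depend only on $d,\alpha,\Lambda$.** For the upper bound one can take $\theta=1$. Put
$$a=\theta\lambda^\alpha,\qquad\text{so that }\lambda\le Ca^2.$$
From (2.3), for small $\varepsilon$,
$$\frac B\varepsilon=\frac{A(x)z\cdot z}{2\varepsilon}+O_K(a\langle z\rangle^3),\qquad\frac{B-B^*}{2\varepsilon}=\frac{\tau}{\varepsilon}+O(\lambda\langle z\rangle^3),\tag{2.4}$$
where
$$\tau(x,x')=f(x)-f(x')+\tfrac12\big(\nabla f(x)+\nabla f(x')\big)\cdot z.$$
This expression vanishes when $f$ is quadratic. Hence $|\tau|\le K\varepsilon a\langle z\rangle^3$ on $\mathbb R^{2d}$.

The next proof applies the four-point inequality behind the quadratic detachment of [2, 10, 11] along the boundary.

**Lemma 2.3.** *There is $r_0>0$ such that $B\ge|z|^2/C$ for $|z|\le r_0$, and $B\ge(\delta(x)+\delta(x'))/C$ for $|z|>r_0$. Moreover,*
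$$\lambda^{-d}\iint_{N^c}e^{-B/2\varepsilon}\le C\varepsilon.$$

*Proof.* The first bound follows from (2.3). The second follows from Lemma 2.1 and the same argument in the variable $y$. The pairs of $N^c$ with $|z|\le r_0$ contribute negligibly to the integral. It therefore suffices to prove, for small $t$, that
$$|\{|z|>r_0,\ B\le t\}|\le Ct^{1+d/2}.\tag{2.5}$$

Cover $X^2$ by finitely many products of small coordinate boxes, with coordinates $(p,p')$. On the set in (2.5), some $p_i$ and some $p'_j$ lie in $[0,Ct]$. This proves (2.5) if $d\le2$.

For $d\ge3$, fix $i,j$ and the values of $p_i,p'_j$. In these coordinates, $c(x,Tx')$ has a continuous invertible mixed Hessian. Deleting row $i$ and column $j$ from its value at the centre of the box leaves a matrix $M$ of rank at least $d-2$. Choose a subspace $V$ of dimension $d-2$ on which $M$ is injective.

Take two points of the slice with $(p-q,p'-q')=(Mv,v)$ and $v\in V$. Since $B\ge0$,
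$$B(p,p')+B(q,q')\ge B(p,p')+B(q,q')-B(p,q')-B(q,p')=Mv\cdot\overline Mv.$$
Here the potentials cancel, and $\overline M$ is an average of the reduced mixed Hessian. If the boxes are small, the right side is at least $|v|^2/C$. Thus $\{B\le t\}$ meets each of these parallel $(d-2)$-planes in a set of diameter at most $C\sqrt t$. Fubini's theorem gives the bound $Ct^2t^{(d-2)/2}$. $\square$

### 2.2 An approximate entropic plan

We first cancel the antisymmetric term $\tau$ when the coefficients are frozen. For a positive definite matrix $A$, let $G_A$ be the density of $\mathcal N(0,\varepsilon A^{-1})$. Let $\beta_A$ be the Schwartz function with Fourier transform
$$\widehat{\beta_A}(\xi)=\frac t{e^t-1},\qquad t=\tfrac12\xi\cdot A^{-1}\xi.$$
It is even, has integral $1$ and second moments $A^{-1}/2$, and depends smoothly on $A$. Define
$$w_A(x)=\frac1\varepsilon\int\big(f(x)-f(x+\lambda\zeta)\big)\beta_A(\zeta)\,d\zeta=-\tfrac14\operatorname{tr}\big(A^{-1}\nabla^2f(x)\big)+\tilde w_A(x).$$
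By Taylor's formula, $|\tilde w_A|+|\partial_A\tilde w_A|\le Ka$ when $|A|,|A^{-1}|\le\Lambda$. Set
$$J_A(x,x')=G_A(z)\big[w_A(x)-w_A(x')-\tau(x,x')/\varepsilon\big].$$

**Lemma 2.4.** *For every $p\in\mathbb R^d$,*
$$\int J_A(p,p+z)\,dz=0,\qquad\int_0^1\!\!\int z\,J_A(p-sz,\,p+(1-s)z)\,dz\,ds=0.$$

*Proof.* Both expressions are linear in $f$ and continuous for the $\mathcal C^1$ norm. By mollification and Fourier inversion, we may take $f(x)=e^{i\xi\cdot x}$ with $\xi\ne0$. Put $u=\xi\cdot z/2$, $t=\varepsilon\,\xi\cdot A^{-1}\xi/2$ and $b=t/(e^t-1)$. Then $\varepsilon w_A=(1-b)f$, and
$$\varepsilon J_A(x,x')=2i\,G_A(z)\,q(u)\,f\Big(\frac{x+x'}2\Big),\qquad q(u)=b\sin u-u\cos u.$$

Let $z$ have law $G_A$. Since $q$ is odd, the first integral is a multiple of $\mathbb E[q(u)\sin u]$. The second is a multiple of $\mathbb E[z\,q(u)\sin u/u]$. Since $\mathbb E[z\mid u]$ is linear in $u$, it is also a multiple of $\mathbb E[q(u)\sin u]$. Finally $2u\sim\mathcal N(0,2t)$, so
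$$\mathbb E[q(u)\sin u]=\tfrac12b(1-e^{-t})-\tfrac12te^{-t}=0.\qquad\square$$

We now let the coefficients vary. On $X$ and $X^2$, define
$$w(x)=-\tfrac14\ln\det A(x)+\tilde w_{A(x)}(x),\qquad\pi_0(x,x')=\rho(x)G_{A(x)}(z),$$
$$k(x,x')=\sqrt{\pi_0(x,x)\pi_0(x',x')}\;e^{w(x)-w(x')-B(x,x')/\varepsilon}.$$
By (2.4),
$$|\ln(k/\pi_0)|+|\ln(k^*/\pi_0)|\le Ka\langle z\rangle^3\quad\text{on }N,\tag{2.6}$$
and the right side tends to zero uniformly on $N$. Put $k_s=\frac12(k+k^*)\mathbf 1_N$. Symmetric scaling of such kernels is classical [7]. We need a quantitative version.

**Lemma 2.5.** *There is $\sigma$ on $X$ such that $k_se^{\sigma\oplus\sigma}$ has marginals $\rho$, with*
$$|\sigma|\le K,\qquad\|\sigma\|_{L^2}\le Ka+C\sqrt\lambda.$$

*Proof.* Minimize the convex functional $\frac12\iint k_se^{\sigma\oplus\sigma}-\int\rho\sigma$ over the weakly compact set $\{|\sigma|\le n\}\subset L^2(X)$. At a minimizer, the marginal of $k_se^{\sigma\oplus\sigma}$ is at most $\rho$ where $\sigma>-n$, and at least $\rho$ where $\sigma<n$.

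We have $k_s\ge\lambda^{-d}/K$ for $|z|\le\lambda$. Let $U$ be the intersection of $\{\sigma>-n\}$ with a ball of radius $\lambda/2$. The first condition gives $\lambda^{-d}(\int_Ue^\sigma)^2\le K\lambda^d$. So the integral of $e^\sigma$ over the part of $X$ in any such ball is at most $K\lambda^d$.

Gaussian decay now yields $\int k_s(x,x')e^{\sigma(x')}dx'\le K$. For large $n$, the second condition gives $\sigma\ge-K$. The same integral is then at least $1/K$, and the first condition gives $\sigma\le K$. Hence the constraint is inactive for large $n$, and the marginals equal $\rho$.

Let $\rho'$ be the marginal of $k_s$. By (2.6), $|\rho-\rho'|\le Ka+Ke^{-\delta/\lambda}$. So $\|\rho-\rho'\|_{L^2}\le Ka+C\sqrt\lambda$. On the other hand,
$$\int\sigma(\rho-\rho')=\frac12\iint(\sigma\oplus\sigma)(e^{\sigma\oplus\sigma}-1)k_s\ge\frac{\lambda^{-d}}K\iint_{|z|\le\lambda}(\sigma\oplus\sigma)^2\ge\frac{\|\sigma\|_{L^2}^2}K.$$
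For the last step, write
$$2\sigma(x)=[\sigma(x)+\sigma(x')]+[\sigma(x)+\sigma(x'')]-[\sigma(x')+\sigma(x'')],$$
then square and average over $x',x''\in X\cap\mathbb B_{\lambda/2}(x)$. The Cauchy–Schwarz inequality concludes the proof. $\square$

Our approximate plan is $\tilde\pi=ke^{\sigma\oplus\sigma}$. On all of $X^2$ it has the form $\lambda^{-d}e^{U\oplus V-B/\varepsilon}$ with $|U|,|V|\le C$. Define
$$J=\tfrac12(\tilde\pi-\tilde\pi^*)\mathbf 1_N,\qquad R(x)=\int J(x,x')\,dx'.$$
The marginals of $\tilde\pi\mathbf 1_N$ are $\rho+R$ and $\rho-R$. For a bounded function $\eta$ on $X$, write
$$\operatorname{osc}\eta(x)=\lambda^{-d}\int_{X\cap\mathbb B_\lambda(x)}|\eta(x)-\eta(x')|\,dx'.$$

**Lemma 2.6.** *There is a function $b$ with $0\le b\le Ca$ and $\|b\|_{L^2}\le Ca^2$ such that, for all bounded $\eta$,*
$$\Big|\int_X\eta R\Big|\le\int_Xb\,\operatorname{osc}\eta.$$

*Proof.* Let $\nu=a+|\sigma|$ on $X$ and $\nu=1$ outside $X$. We claim that for all $x,x'\in\mathbb R^d$ and $\bar x\in X$ with $|\bar x-x|\le|z|+\lambda$,
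$$\big|J-\rho(\bar x)J_{\bar A}\big|(x,x')\le Ca\,\big(\nu(x)+\nu(x')\big)\,\lambda^{-d}e^{-|z|/\lambda},\qquad\bar A=A(\bar x).\tag{2.7}$$

Outside $N$ we have $J=0$ and $|J_{\bar A}|\le Ca\langle z\rangle^3G_{\bar A}$. Either one of the points is outside $X$, or $|z|>\lambda\ln(1/\lambda)$. In both cases (2.7) follows.

On $N$,
$$J=e^{\sigma\oplus\sigma}k_s\tanh\vartheta,\qquad\vartheta=w(x)-w(x')-\frac{B-B^*}{2\varepsilon}=O(a\langle z\rangle^3).$$
Expand $\ln\det$ at $\bar A$, and use that $A-\nabla^2f$ is Lipschitz, that $|\partial_A\tilde w_A|\le Ka$, and that $\lambda\le Ca^2$. This shows that the values of $w-w_{\bar A}$ at $x$ and $x'$ differ by $O(a^2\langle z\rangle^2)$. By (2.4), $\vartheta=J_{\bar A}/G_{\bar A}+O(a^2\langle z\rangle^3)$. Also $k_s=\rho(\bar x)G_{\bar A}\,(1+O(a\langle z\rangle^3))$ by (2.6). This proves (2.7).

Now consider the vector field
$$j(p)=\int_0^1\!\!\int z\,J(p-sz,\,p+(1-s)z)\,dz\,ds.$$
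It is supported within distance $C\lambda^2\ln^2(1/\lambda)<\lambda/8$ of $X$. Apply (2.7) and Lemma 2.4, with $\bar x$ a point of $X$ nearest to $p$. This bounds $|R|$ and $|j|/\lambda$ by $Ca$ times averages of translates of $\nu$.

By Minkowski's inequality and Lemma 2.5, the averages of $\nu\mathbf 1_X$ have $L^2$ norm at most $Ca$. At the points considered, the averages of $\mathbf 1_{X^c}$ are at most $Ce^{-\delta/2\lambda}$, which has $L^2$ norm at most $C\sqrt\lambda\le Ca$. Hence $R$ and $j/\lambda$ are $O(a)$ in $L^\infty$ and $O(a^2)$ in $L^2$.

Take a smooth $\omega\ge0$ supported in $\mathbb B_{1/2}$ and equal to $1$ on $\mathbb B_{1/4}$. For $p$ within $\lambda/8$ of $X$, let $\eta_\lambda(p)$ be the mean of $\eta$ over $X$ with weight $\omega((p-\cdot)/\lambda)$. Then
$$|\eta-\eta_\lambda|\le C\operatorname{osc}\eta\ \text{ on }X,\qquad|\nabla\eta_\lambda(p)|\le C\lambda^{-d-1}\int_{X\cap\mathbb B_{\lambda/2}(p)}\operatorname{osc}\eta.$$
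Since $J$ is antisymmetric,
$$\int\eta_\lambda R=\frac12\iint\big(\eta_\lambda(x)-\eta_\lambda(x')\big)J=-\frac12\int\nabla\eta_\lambda\cdot j.$$
So we may take $b(x)=C|R(x)|+C\lambda^{-d-1}\int_{\mathbb B_{\lambda/2}(x)}|j|$. $\square$

### 2.3 Rates of convergence

**Proposition 2.7.** *Under $(\mathbf A_\alpha)$ with $0<\alpha\le1/2$,*
$$\iint_N|\pi-\tilde\pi|\le Ca^2,\qquad\iint_{N^c}B\pi\le C\varepsilon a^4,\qquad\iint_NB\pi\le C\varepsilon.$$

*Proof.* The function $\Phi=\ln(\pi/\tilde\pi)$ is a sum $\Phi_1\oplus\Phi_2$ of bounded functions. Put $\eta=\Phi_1-\Phi_2$. Comparing the marginals of $\pi$ and $\tilde\pi\mathbf 1_N$ gives
$$\mathcal I+\iint_{N^c}\Phi\pi=-\int\eta R,\qquad\mathcal I=\iint_N\Phi(e^\Phi-1)\tilde\pi\ge0.$$
We have $|\eta(x)-\eta(x')|\le|\Phi|+|\Phi^*|$, and $\tilde\pi\ge\lambda^{-d}/C$ for $|z|\le\lambda$. By Lemma 2.6,
$$\Big|\int\eta R\Big|\le\iint_NC(b\oplus b)\,|\Phi|\,\tilde\pi\le\tfrac12\mathcal I+Ca^4.$$
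The last step uses $v|\Phi|\le\frac12\Phi(e^\Phi-1)+v^2$, which holds for $0\le v\le1/4$.

Convexity of the exponential gives the pointwise inequality
$$\Phi\pi\ge\frac B{2\varepsilon}\pi+\pi-e^{B/2\varepsilon}\tilde\pi.\tag{2.8}$$
Integrate it over $N^c$, and use Lemma 2.3 and $\varepsilon\le Ca^4$. We obtain
$$\mathcal I+\frac1\varepsilon\iint_{N^c}B\pi\le Ca^4.$$
This contains the second claim. The first follows by Cauchy–Schwarz, because $\Phi(\pi-\tilde\pi)\ge(\pi-\tilde\pi)^2/(\pi+\tilde\pi)$. For the third, integrate (2.8) over $N$, using $\Phi\pi-\pi\le\Phi(\pi-\tilde\pi)$ and $\iint_Ne^{B/2\varepsilon}\tilde\pi\le C$. $\square$

**Theorem 2.8.** *Assume $(\mathbf A_\alpha)$ with $\alpha\in(0,1)$. If $\alpha<1/2$, then $W_2(\gamma_\varepsilon,\gamma_0)=O(\varepsilon^{1/4+\alpha/2})$. If $\alpha\ge1/2$, then $W_2(\gamma_\varepsilon,\gamma_0)=\Theta(\sqrt\varepsilon)$.*

*Proof.* The lower bound is in (1.1). For the upper bound we may suppose $\alpha\le1/2$. Let $m=\iint_{|z|>r_0}\pi$. Since $\mu_0(\delta\le r)\le Cr$, at least half of this mass has $\delta(x)\ge m/C$. By Lemma 2.3 and Proposition 2.7,
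$$m^2\le C\iint_{N^c}B\pi\le C\varepsilon a^4.$$
Hence $M_\varepsilon\le C\iint B\pi+Cm\le C\varepsilon^{1/2+\alpha}$, and (2.2) concludes the proof. $\square$

## 3 A matching lower bound for the quadratic cost

In this section $d\ge2$, $0<\alpha<1/2$ and $c(x,y)=\frac12|x-y|^2$. The support is a closed tube from which a thin slice has been removed. We choose the width of the slice so that jumping across it has zero duality gap. Configurations on the verge of non-uniqueness have been used before to make optimal maps unstable under perturbation of a marginal [4, 8]. Here the marginals are fixed, and the perturbation must come from the entropy.

We integrate the gradients of the entropic potentials along the tube. This bounds $M_\varepsilon$ from below by a drift term (Lemma 3.2), which we then compute (Proposition 3.4).

### 3.1 The marginals

Let $\chi_0\in\mathcal C_c^\infty((-1,1))$ be even, nonnegative and nonzero, with nonnegative Fourier transform. Define
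$$g(s)=-\chi_0(s)\sum_{j\ge0}2^{-j\alpha}\cos(2^js),\qquad h(s)=-\chi_0(s)\sum_{j\ge0}2^{-j(1+\alpha)}\cos(2^js).$$
Then $g\in\mathcal C^\alpha$ and $h\in\mathcal C^{1,\alpha}$. Moreover $\hat g\le0$, $\hat h\le0$ and $\int h<0$.

Take a smooth simple closed plane curve $\mathbf r$, of length $L$ and unit speed. We require that $\mathbf r(s)=(s,0)$ for $|s|\le7$, and that the rest of the curve avoids the open disc of radius $7$ about the origin. Let $\mathbf t,\mathbf n,\kappa$ be its tangent, normal and curvature. For a small cube $D=[-r_1,r_1]^{d-1}$, the map
$$\Xi(s,n)=\big(\mathbf r(s)+n_1\mathbf n(s),\,n_2,\dots,n_{d-1}\big)$$
embeds $(\mathbb R/L\mathbb Z)\times D$ in $\mathbb R^d$. Its Jacobian is $1-\kappa n_1$, and it is the identity for $|s|\le7$. These objects are now fixed, and $K$ may depend on them.

For a small $\theta>0$, put $\ell=(-2\theta\int h)^{1/2}$ and $s_-=3+\ell-L$. Define
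$$X=\Xi([s_-,3]\times D),\qquad\rho=\frac{1-\kappa(s)n_1}{1+\theta g(s)},\qquad Tx=x+\theta h(s)e_1,$$
where $(s,n)\in[s_-,3]\times D$ are the coordinates of $x$. So $X$ is the closed tube with the slice $(3,3+\ell)\times D$ removed, and $T$ is a diffeomorphism of $X$. Let $\mu_0=\rho\,dx$ and $\mu_1=T_\#\mu_0$. All the oscillations take place inside the box $S=[-2,2]\times D$.

**Lemma 3.1.** *For small $\theta$, the map $T$ is optimal and $(\mathbf A_\alpha)$ holds. The conventions of Section 2.1 apply with this $\theta$ and with $\Lambda$ independent of $\theta$.*

*Proof.* Put $f=\theta\int_{-1}^sh$ on $X$, so that $T=\mathrm{Id}+\nabla f$. Set $\varphi=-f$ and $\psi(Tx)=c(x,Tx)-\varphi(x)$. The corresponding gap is
$$B(x,x')=\tfrac12|z|^2+f(x)-f(x')+\nabla f(x')\cdot z.\tag{3.1}$$
It vanishes on the diagonal, so optimality follows once we show $B\ge0$. There are three cases.

- If $|z|\ge1$, then $B\ge\frac12|z|^2-K\theta(1+|z|)>0$.
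- If $|z|<1$ and one point has $|s|\le1$, then both points lie in $S$. On this convex set $|\nabla^2f|\le K\theta$, so $B\ge|z|^2/4$ on $S^2$.
- Otherwise $\nabla f(x')=0$ and $f(x)-f(x')\in\{0,\pm\ell^2/2\}$. The negative value requires $s\ge1$ and $s'\le-1$, and then $|z|\ge\ell$.

We extend $f$ as the sum of a smooth function and of $\theta\int_{-1}^{x_1}h$ times a fixed cutoff equal to $1$ near $S$. The moduli of continuity of $\rho$ and $\nabla^2f$ are then at most $K\theta r^\alpha+Cr$. The other conditions on $\Lambda$ are clear. $\square$

### 3.2 Integration along the tube

Define two kernels on $\mathbb R^2$:
$$\Gamma_0(s,s')=\int_s^{s'}\big(g(r)-g(s)\big)dr,\qquad\Gamma_2(s,s')=\int_s^{s'}\big(g(r)-g(s)\big)h'(r)\,dr.$$
On $S^2$, such kernels are evaluated at $(x_1,x_1')$. The drift is
$$\mathcal D_\varepsilon=\iint_{S^2}(\theta\Gamma_0+\theta^2\Gamma_2)\,\pi.$$

**Lemma 3.2.** $\mathcal D_\varepsilon\le CM_\varepsilon+C\varepsilon\ln(1/\varepsilon)$.

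*Proof.* Write $\pi=(\rho\otimes\rho)\,e^{(u\oplus v-B)/\varepsilon}$. Differentiating the marginal equations and using (3.1) gives
$$\rho(x)\nabla u(x)=\int(Tx-Tx')\,\pi\,dx',\qquad\rho(x')\nabla v(x')=\int A(x')z\,\pi\,dx.\tag{3.2}$$
In particular $u\oplus v-B$ is Lipschitz, uniformly in $\varepsilon$. Integrating $\pi$ over balls of radius $\varepsilon$ therefore shows that
$$u\oplus v-B\le C\varepsilon\ln(1/\varepsilon)\quad\text{on }X^2.\tag{3.3}$$
By Jensen's inequality, $\int(u+v)\rho=\iint\big(B+\varepsilon\ln\frac\pi{\rho\otimes\rho}\big)\pi\ge-C\varepsilon$. Combining this with (3.3) on the diagonal gives
$$\int_X|u+v|\le C\varepsilon\ln(1/\varepsilon).\tag{3.4}$$

Let $\chi(s)$ be smooth, equal to $0$ for $s\le-5$ and to $1$ for $s\ge-4$. In tube coordinates, $\mathbf t\cdot\nabla F\,dx=\partial_sF\,ds\,dn$. Hence
$$\int_X\chi\,\mathbf t\cdot\nabla u-\int_X(1-\chi)\,\mathbf t\cdot\nabla v=\int_D\big[u(3,n)+v(s_-,n)\big]dn-\iint\chi'(u+v)\,ds\,dn.\tag{3.5}$$
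At the facing points $x=\Xi(3,n)$ and $x'=\Xi(s_-,n)=x+\ell e_1$, we have $B=\ell^2/2-\ell^2/2=0$. By (3.3) and (3.4), the right side of (3.5) is at most $C\varepsilon\ln(1/\varepsilon)$.

It remains to identify the left side. We use that $\iint(Z(x')-Z(x))\pi=0$ for every bounded $Z$.

Where $|s|\ge1$, we have $A=I$ and $\mathbf t/\rho=\nabla s$. So $(1-\chi)\mathbf t/\rho$ is the gradient on $X$ of a smooth compactly supported function $Z_0$. By (3.2) and Taylor's formula, the second integral on the left equals $\iint\nabla Z_0(x')\cdot z\,\pi=O(M_\varepsilon)$.

For the first integral, let $Z(s)$ be a primitive of $\chi(1+\theta g)(1+\theta h')$. By (3.2), that integral equals $\iint\Gamma\pi$, where
$$\Gamma(x,x')=Z(x')-Z(x)-\frac{\chi\mathbf t}\rho(x)\cdot(Tx'-Tx).$$
On $S^2$, direct substitution gives $\Gamma=\theta\Gamma_0+\theta^2\Gamma_2$.

Outside $S^2$ we have $|\Gamma|\le C|z|^2$. This is clear if $|z|\ge1/2$. Otherwise both points have $|s|\ge3/2$, where $T=\mathrm{Id}$ and $Z$ is smooth with gradient $\chi\mathbf t/\rho$. Thus the left side of (3.5) is $\mathcal D_\varepsilon+O(M_\varepsilon)$. $\square$

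### 3.3 A precise expansion of the drift

Let $P$ and $Q$ be the convolution operators on $\mathbb R$ with Fourier multipliers
$$e^{-t}\quad\text{and}\quad\frac t{\sinh t},\qquad t=\tfrac12\varepsilon\xi^2.$$
Their kernels are even Schwartz functions of integral $1$, rescaled by $\lambda$. Since $(1-e^{-2t})\,t/\sinh t=2te^{-t}$,
$$(1-P^2)Q=-\varepsilon\,\partial_s^2P.\tag{3.6}$$

We modify $\Gamma_0$ so that it becomes orthogonal to the unknown potentials of $\tilde\pi$. Let $\mathcal G$ be a primitive of $g$, and put $q_1=(1-PQ)\mathcal G$ and $q_2=(1-Q)\mathcal G$. For $|s|\ge3/2$, both functions are $O((\lambda/|s|)^n)$ for every $n$. Set
$$\Gamma_1(s,s')=\Gamma_0(s,s')+q_1(s)-q_2(s')=Q\mathcal G(s')-PQ\mathcal G(s)-(s'-s)g(s).$$
Below, $\|F\|_\alpha$ is the sum of the supremum norm and the $\mathcal C^\alpha$ seminorm on $\mathbb R$.

**Lemma 3.3.** *(i) For $i=0,1,2$,*
$$|\Gamma_i(s,s+r)|\le K(\lambda+|r|)^{1+\alpha},\qquad\Big|\int\Gamma_i(s,s+r)F(s)\,ds\Big|\le K(\lambda+|r|)^{1+2\alpha}\|F\|_\alpha.$$
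*For $i=1,2$, we also have $|\int q_iF|\le K\lambda^{1+2\alpha}\|F\|_\alpha$.*

*(ii) If $\zeta\sim\mathcal N(0,\varepsilon)$, then*
$$\mathbb E\,\Gamma_1(s,s+\zeta)=\mathbb E\,\Gamma_1(s-\zeta,s)=0,\qquad\mathbb E[\zeta\,\Gamma_1(s-\zeta,s)]=\varepsilon\,(Q-P)g(s),$$
$$\int\mathbb E\,\Gamma_2(s,s+\zeta)\,ds=\int h\,(1-P)g.$$

*Proof.* (i) Let $g_j$ be the $j$-th term of $g$. A $\mathcal C^\alpha$ function supported in an interval of length $2$ has Fourier transform $O(|\xi|^{-\alpha})$. Hence the function $r\mapsto\int g_j(s+r)F(s)\,ds$ is bounded by $K2^{-2j\alpha}\|F\|_\alpha$, and its derivative by $K2^{j(1-2\alpha)}\|F\|_\alpha$. Since $0<2\alpha<1$,
$$\Big|\int\big(g(s+r)-g(s)\big)F(s)\,ds\Big|\le K\|F\|_\alpha\sum_j2^{-2j\alpha}\min(1,2^j|r|)\le K|r|^{2\alpha}\|F\|_\alpha.$$
Integrating in $r$ gives the second bound for $\Gamma_0$. Replacing $F$ by $h'(\cdot+r)F$ gives it for $\Gamma_2$. The first bound for these kernels follows from $g\in\mathcal C^\alpha$.

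Each $q_i(s)$ equals $-\int\Gamma_0(s,s+\lambda r)\,\phi_i(r)\,dr$ for a fixed even Schwartz function $\phi_i$. This gives the bounds for $q_i$, and hence for $\Gamma_1$.

(ii) Gaussian integration by parts gives
$$\mathbb E[\zeta F(s-\zeta)]=-\varepsilon(PF)',\qquad\mathbb E[\zeta^2F(s-\zeta)]=\varepsilon PF+\varepsilon^2(PF)''.$$
So the three expectations involving $\Gamma_1$ equal, respectively,
$$0,\qquad(1-P^2)Q\mathcal G+\varepsilon(Pg)',\qquad\varepsilon P^2Qg-\varepsilon Pg-\varepsilon^2(Pg)''.$$
Now apply (3.6). For the last identity, take expectations in
$$\int\Gamma_2(s,s+\zeta)\,ds=\zeta\int gh'-\int g(s)\big(h(s+\zeta)-h(s)\big)ds.\qquad\square$$

**Proposition 3.4.** *For each fixed small $\theta$, as $\varepsilon\to0$,*
$$\mathcal D_\varepsilon=\theta^2|D|_\varepsilon\int h\,(1-Q)g+O_K(\theta^3\lambda^{1+2\alpha})+O(M_\varepsilon)+o(\lambda^{1+2\alpha}).$$
*Here $|D|_\varepsilon$ is the integral over $D^2$ of the $\mathcal N(0,\varepsilon I_{d-1})$ density at $n'-n$, so that $|D|_\varepsilon\to|D|$.*

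*Proof.* **Step 1: replace $\Gamma_0$ by $\Gamma_1$.** If a pair has exactly one point in $S$, then either $|z|\ge1/2$ or the $q_i$ are negligible at that point. The marginal constraints therefore give, up to a negligible term,
$$\iint_{S^2}\big(q_1(x_1)-q_2(x_1')\big)\pi=|D|\int_{\mathbb R}\frac{q_1-q_2}{1+\theta g}+O(M_\varepsilon).$$
The function $q_1-q_2=(1-P)Q\mathcal G$ is the convolution of $g$ with an odd Schwartz function. So it is orthogonal to $1$ and to $g$. Since
$$\frac1{1+\theta g}=1-\theta g+\frac{\theta^2g^2}{1+\theta g},$$
Lemma 3.3(i) bounds the integral on the right by $K\theta^2\lambda^{1+2\alpha}$. After multiplication by $\theta$, this is within the stated error.

**Step 2: replace $\pi$ by $\tilde\pi$.** Let $i\in\{1,2\}$. By Proposition 2.7,
$$\iint_{S^2\cap N}|\Gamma_i|\,|\pi-\tilde\pi|\le C\big(\lambda\ln(1/\lambda)\big)^{1+\alpha}\lambda^{2\alpha}=o(\lambda^{1+2\alpha}).$$
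On $S^2\setminus N$ we have $B\ge|z|^2/4$. So $\tilde\pi$ is negligible there, and $|\Gamma_i|\le C\lambda^{\alpha-1}B$. By Proposition 2.7 again, $\pi$ contributes $O(\lambda^{1+5\alpha})$ on this set.

**Step 3: expand $\tilde\pi$.** Put $G=G_I(z)$, $\Psi_0=\ln(\pi_0/G)$ and $\Psi=\ln(\tilde\pi/\pi_0)$. On $S^2$,
$$\Psi_0=-\ln(1+\theta g(x_1))+\tfrac12\ln(1+\theta h'(x_1))-\theta h'(x_1)\frac{z_1^2}{2\varepsilon}.$$
For fixed $z$, regard this as a function of $x_1\in\mathbb R$. For small $\theta$,
$$\|\pi_0-G\|_\alpha\le K\theta\lambda^{-d}e^{-|z|/\lambda},\qquad\|G(e^{\Psi_0}-1-\Psi_0)\|_\alpha\le K\theta^2\lambda^{-d}e^{-|z|/\lambda}.\tag{3.7}$$
Since $\alpha<1/2$, we have $\sqrt\lambda=o(a)$. So (2.6) and Lemma 2.5 give, for small $\varepsilon$,
$$|\Psi|\le Ka\langle z\rangle^3+|\sigma|\oplus|\sigma|\le K\ \text{ on }N,\qquad\|\sigma\|_{L^2}\le Ka.\tag{3.8}$$

In the integrals below, the region outside $N$ is negligible by Gaussian decay. Extending the range of $x_1,x_1'$ from $[-2,2]$ to $\mathbb R$ in the explicit terms is also negligible, by the decay of the $q_i$.

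For $\Gamma_2$, write $\tilde\pi=G+(\pi_0-G)+\pi_0(e^\Psi-1)$. The first term is computed by Lemma 3.3(ii). The second is bounded by Lemma 3.3(i) and (3.7). The third contributes at most $K\lambda^{1+\alpha}a$ by (3.8). Thus
$$\iint_{S^2}\Gamma_2\,\tilde\pi=|D|_\varepsilon\int h\,(1-P)g+O_K(\theta\lambda^{1+2\alpha}).\tag{3.9}$$

For $\Gamma_1$, use the identity
$$\tilde\pi=G\Big(1+\ln\frac{\tilde\pi}G\Big)+G(e^{\Psi_0}-1-\Psi_0)+\big[(\pi_0-G)\Psi+\pi_0(e^\Psi-1-\Psi)\big].$$
The middle term contributes $O_K(\theta^2\lambda^{1+2\alpha})$, by Lemma 3.3(i) and (3.7). By (3.7) and (3.8), the bracket contributes at most $K\lambda^{1+\alpha}(\theta a+a^2)\le K\theta^2\lambda^{1+2\alpha}$.

For the first term, (3.1) shows that on $S^2$
$$1+\ln(\tilde\pi/G)=U(x)+V(x')-\theta h(x_1')z_1/\varepsilon,\qquad|U|,|V|\le C/\varepsilon.$$
By Lemma 3.3(ii), $U$ and $V$ contribute negligibly, and the remaining term is explicit. We obtain
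$$\iint_{S^2}\Gamma_1\,\tilde\pi=\theta|D|_\varepsilon\int h\,(P-Q)g+O_K(\theta^2\lambda^{1+2\alpha}).\tag{3.10}$$
Adding $\theta$ times (3.10) to $\theta^2$ times (3.9) proves the proposition. $\square$

### 3.4 Lower bound on $W_2(\gamma_\varepsilon,\gamma_0)$

**Theorem 3.5.** *Let $d\ge2$, $\alpha\in(0,1/2)$ and $c(x,y)=\frac12|x-y|^2$. For every sufficiently small $\theta>0$, the marginals of Section 3.1 satisfy $(\mathbf A_\alpha)$ and*
$$W_2(\gamma_\varepsilon,\gamma_0)=\Theta(\varepsilon^{1/4+\alpha/2})\qquad(\varepsilon\to0).$$

*Proof.* The upper bound follows from Lemma 3.1 and Theorem 2.8.

By Plancherel's theorem, $\int h\,(1-Q)g$ is a positive multiple of
$$\int\hat h(\xi)\,\hat g(\xi)\Big(1-\frac t{\sinh t}\Big)d\xi,$$
whose integrand is nonnegative. Choose $j$ with $1\le2^j\lambda<2$. For $|\xi-2^j|\le1$, the last factor is at least $1/K$, and
$$\hat h(\xi)\hat g(\xi)\ge\tfrac14\,2^{-j(1+2\alpha)}\,\widehat{\chi_0}(\xi-2^j)^2.$$
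Hence $\int h\,(1-Q)g\ge\lambda^{1+2\alpha}/K$. Lemma 3.2 and Proposition 3.4 now give
$$\Big(\frac{\theta^2}K-K\theta^3\Big)\lambda^{1+2\alpha}\le CM_\varepsilon+C\varepsilon\ln(1/\varepsilon)+o(\lambda^{1+2\alpha}).$$
Since $K$ does not depend on $\theta$, the coefficient on the left is positive for small $\theta$. Since $\alpha<1/2$, we have $\varepsilon\ln(1/\varepsilon)=o(\lambda^{1+2\alpha})$. Therefore $M_\varepsilon\ge\varepsilon^{1/2+\alpha}/C$, and (2.2) concludes the proof. $\square$

**Remark 3.6.** The pairs with $|z|\le r_0$ contribute only $O(\varepsilon)$ to $M_\varepsilon$. So $\gamma_\varepsilon$ places a mass of exact order $\varepsilon^{1/2+\alpha}$ at a fixed distance from the graph of $T$, while its suboptimality remains $\Theta(\varepsilon)$. This does not contradict [10, Theorem 3.9], because $T$ is not the restriction of a globally Lipschitz gradient of a convex function.

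**Remark 3.7.** In tube coordinates, the example lives on the box $[s_-,3]\times D$. Its cost $\frac12|\Xi(x)-\Xi(y)|^2$ is smooth, bi-twisted and infinitesimally twisted. So, for general costs, Euclidean convexity of the supports does not improve Theorem 2.8.

## 4 No rate for infinitesimally twisted costs

We finally drop the global twist and keep only the infinitesimal one, as in [10]. The gap can then be small on a second sheet in the interior of $X\times Y$. We build such a cost from a double covering, as in the non-uniqueness examples of [11], and perturb it to restore uniqueness.

**Proposition 4.1.** *Let $d\ge2$ and let $\omega$ be an increasing homeomorphism of $[0,\infty)$. There are a regular domain $X$ and a smooth infinitesimally twisted cost with the following properties. For $\mu_0=\mu_1$ uniform on $X$, the unique optimal plan is induced by the identity, and $W_2(\gamma_\varepsilon,\gamma_0)\ge\omega(\varepsilon)$ for all small $\varepsilon$.*

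*Proof.* Write $x=(\zeta,x_\perp)\in\mathbb C\times\mathbb R^{d-2}$, and set
$$X=\{1\le|\zeta|\le2\}\times[0,1]^{d-2},\qquad F(x)=(\zeta^2,x_\perp),\qquad\iota x=(-\zeta,x_\perp).$$
By summing bump functions with small coefficients, choose a smooth $q$ that vanishes on $(-\infty,0]$ and satisfies $0<q\le\omega^{-1}$ on $(0,\infty)$. Define
$$c(x,y)=\tfrac12|F(x)-F(y)|^2+q(|\zeta|-1)\,|x-y|^2.$$
If $q$ is small in $\mathcal C^1$, this cost is infinitesimally twisted near $X^2$. It is nonnegative, and for $|\zeta|>1$ it vanishes exactly when $y=x$. So the identity induces the unique optimal plan.

The problem is invariant under $(x,y)\mapsto(\iota x,\iota y)$, and hence so is $\gamma_\varepsilon$. It follows that $\psi_\varepsilon\circ\iota-\psi_\varepsilon$ is constant. The constant is zero because $\iota$ is an involution.

If $|\zeta|\le1+\omega(\varepsilon)$, then $q(|\zeta|-1)\le\varepsilon$. For such $x$, the densities of $\gamma_\varepsilon$ at $(x,y)$ and $(x,\iota y)$ are therefore within a factor $C$ of each other. At least one of $y,\iota y$ is at distance at least $1$ from $x$. Since $\gamma_0$ lives on the diagonal,
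$$W_2^2(\gamma_\varepsilon,\gamma_0)\ge\frac12\int|x-y|^2d\gamma_\varepsilon\ge\frac1C\,\mu_0\big(|\zeta|\le1+\omega(\varepsilon)\big)\ge\frac{\omega(\varepsilon)}C.$$
This exceeds $\omega(\varepsilon)^2$ for small $\varepsilon$. $\square$
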